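# Iterated PCA and iterated 2-means on Euclidean domains: superpolynomial eccentricity in the worst case, polynomial eccentricity for typical cells

Claude

*Autonomous unpublished manuscript*

**Abstract**

Szlam proved that the cells of an iterated PCA or 2-means subdivision of a bounded domain in $\mathbb R^d$ eventually have eccentricity bounded in terms of $d$, away from an exceptional set, and suggested that the bound should be polynomial. We show that, with the exceptional set constructed in his proof, it is not: for large $d$ the best constant is at least $\exp(cd)$ for PCA and at least $\exp(cd^{1/3}\log d)$ for 2-means. For PCA and for exact $k$-means with any fixed $k\ge2$, we prove the upper bound $(Cd)^{2d}$ from an explicit level on, at nonexceptional points and at all points of a convex domain. We also prove that at deep levels, cells of eccentricity $O(d^{7/2})$ fill 99% of the volume.

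Keywords: PCA, $k$-means, vector quantization, eccentricity, convex bodies.

## 1 Introduction and results

A common way to cluster a set $A\subset\mathbb R^d$ is to cut it into a few pieces and then treat each piece in the same way. The *$k$-means cut* is a partition $C_1,\dots,C_k$ that globally minimizes the energy

$$\sum_{i=1}^k\int_{C_i}|x-c_i|^2\,dx, \tag{1}$$

where $c_i$ is the centroid of $C_i$. It is the Voronoi partition of these centroids. The *PCA cut* is the hyperplane through the centroid of $A$ normal to a top eigenvector of the covariance matrix $V(A)$. A *subdivision* is the tree of cells obtained by iterating one of these rules, with ties broken in any way.

The decay of the average size of the cells is studied in [2, 10], and an effective aspect ratio bound for random projection trees is given in [3]. The PCA cut is also used to refine polygonal meshes [1, 11], where the shape of the cells matters. We measure shape by the *eccentricity* $e(U)$, the ratio of the largest to the smallest eigenvalue of $V(U)$.

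The closest earlier work is Szlam's [9], and we use his setting. A *domain* is a bounded open set $A\subset\mathbb R^d$, $d\ge2$, with Lebesgue measure. For $x\in A$, let $U_0(x)\supset U_1(x)\supset\cdots$ be a branch of closed cells containing $x$. If $x$ lies on a cut there are several branches, and we regard one of them as given together with $x$. Some cell of the branch is contained in $A$. The first such cell is a convex polytope, which we call the *first interior cell*. As in the proof in [9], $x$ is *exceptional* if it lies on two facets of this polytope.

Let $c_{PCA}(d)$ and $c_{km}(d)$ be the suprema of $\limsup_n e(U_n(x))$ over all domains, subdivisions and nonexceptional points, for PCA and 2-means respectively. Szlam showed that both are finite, with super-exponential bounds, and remarked that they are more likely polynomial in $d$. He also asked for a quantitative statement and for an extension to $k>2$. Our first proposition provides these two, and the second gives a polynomial bound for typical cells. The last two show that neither constant is polynomial.

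**Proposition 1.1.** *Let a domain $A$ of diameter $D$ be subdivided by PCA or by $k$-means, $k\ge2$. Let $x\in A$ be nonexceptional and $\delta=\operatorname{dist}(x,\partial A)$. Choose $0<\delta'\le\delta$ so that the open ball $B(x,\delta')$ meets at most one facet of the first interior cell. Then*

$$e(U_n(x))\le (Cd)^{2d}\qquad\text{for } n\ge (Cd)^d(D/\delta)^{3d^2}\log(2D/\delta').$$

*If $A$ is convex, the same bound holds at every $x\in A$ for $n\ge(Cd)^d\log(2D/\delta)$. The constant $C$ depends only on $k$.*

**Proposition 1.2.** *For the same subdivisions, if $X$ is uniformly distributed in $A$, then for every $t>0$*

$$\limsup_{n\to\infty}\ \Pr\big(e(U_n(X))>t\,d^{7/2}\big)\le Ct^{-1/3},$$

*where $C$ depends only on $k$.*

**Proposition 1.3.** *There is an absolute $c>0$ such that for all large $d$ there is a connected domain in $\mathbb R^d$ for which every PCA subdivision has a nonexceptional point $x$ with*

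$$e(U_n(x))\ge\exp(cd)\quad\text{for all large }n.$$

*In particular $c_{PCA}(d)\ge \exp(cd)$. There is also a convex domain $A$ for which every PCA subdivision satisfies this inequality at some $x\in A$.*

**Proposition 1.4.** *There is an absolute $c>0$ such that for all large $d$ there is a connected domain in $\mathbb R^d$ for which every 2-means subdivision has a nonexceptional point $x$ with*

$$e(U_n(x))\ge\exp(cd^{1/3}\log d)\quad\text{for all large }n.$$

*In particular $c_{km}(d)\ge\exp(cd^{1/3}\log d)$.*

Some remarks:

1. Tracking the constants in [9] gives about $d^{26d}$. Propositions 1.1 and 1.3 determine $\log c_{PCA}(d)$ up to a factor $O(\log d)$.
2. The bad points that we construct lie on several cuts and form a null set. We do not exclude a polynomial bound on $\limsup_n e(U_n(x))$ outside an exceptional set larger than Szlam's. However, the bad cells have positive volume and occur at all deep levels. So no null set can be discarded to obtain a polynomial bound whose starting level is bounded on compact subsets of $A$.
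3. Figure 1 of [9] shows how one small angle, produced by cutting a nonconvex set, forces eccentric cells. We produce narrow corners by cutting convex cells, gaining a factor in each new dimension. The factors compound much as they do in Kahan's ill-conditioned triangular matrices [4].

## 2 Proof of propositions 1.1 and 1.2

The letters $c,C$ denote positive constants independent of $d$. In this section they may depend on $k$, and for PCA we put $k=2$. For a probability measure, $\sigma(\xi)$ is the standard deviation in the unit direction $\xi$, and $\sigma=\max_\xi\sigma(\xi)$.

We use two published facts. By [5, Theorem 4.1], a convex body $K\subset\mathbb R^d$ with centroid $0$ satisfies

$$V(K)^{1/2}B(0,1)\subset K\subset(d+1)V(K)^{1/2}B(0,1). \tag{2}$$

In particular its width in direction $\xi$ is at most $2(d+1)\sigma(\xi)$. By [6, Lemma 5.5], a log-concave density on $\mathbb R$ with standard deviation $s$ is at most $1/s$. We combine the latter with the elementary bound

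$$\mathbb E|Z-\mathbb EZ|\ge 1/(4M)\quad\text{if $Z$ has density at most } M. \tag{3}$$

**Lemma 2.1.** *Let $K$ be a convex body, $\sigma=\sigma(K)$ and $\kappa=1/(32k^{3/2})$. Cut a set $U\subset K$ with $|U|\ge\alpha|K|$.*

*(a) The centroids of any two children are at distance at least $\kappa\alpha^3\sigma$ from the hyperplane of the cut that separates them.*

*(b) If $U=K$, the unit normal $u$ of each such hyperplane has $\sigma(u)\ge\kappa\sigma$, and the cut lowers the energy per unit mass by at least $\sigma^2/16$.*

*Proof.* Splitting a probability measure at the mean of a unit linear coordinate $Z$ lowers the energy by at least $(\mathbb E|Z-\mathbb EZ|)^2$. This is the usual between-cluster variance estimate; compare [2, 10]. On a subset of $K$ of relative volume at least $\beta$, the top principal coordinate of $K$ has density at most $1/(\beta\sigma)$. By (3), its mean deviation there is at least $\beta\sigma/4$. Taking $\beta=1$ gives the energy statement in (b).

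For $k$-means, let $W_i$ be the optimal energy per unit mass of $U$ with $i$ centers. Splitting the heaviest cluster of an optimal $(k-1)$-partition shows that $W_{k-1}-W_k\ge\alpha^2\sigma^2/(16k^3)$. Merging two clusters of the optimal $k$-partition, with masses $p_i,p_j$, then gives

$$\frac{p_ip_j}{p_i+p_j}|c_i-c_j|^2\ge\frac{\alpha^2\sigma^2}{16k^3}.$$

The left side is at most $|c_i-c_j|^2/4$, and at most the variance of $U$ in the direction of $c_i-c_j$. This proves (a) and (b).

For PCA, $\sigma(U)\ge\alpha\sigma/4$, so the normal $u$ satisfies $\sigma_K(u)\ge\sqrt\alpha\,\sigma(U)\ge\alpha^{3/2}\sigma/4$. By (3), the mean deviation of $U$ in direction $u$ is at least $\alpha^{5/2}\sigma/16$. Each child's centroid is at least half this far from the cut. If $U=K$ then $\sigma(u)=\sigma$. $\square$

For $\alpha=1$ the proof applies to any log-concave measure.

**Lemma 2.2.** *Let $K_0\supset K_1\supset\cdots$ be convex bodies in $\mathbb R^d$. Suppose each $K_n$ has a point at distance at least $\eta\operatorname{diam}K_n$ from $K_{n+1}$. Then the diameter halves within $(1+4/\eta)^d$ steps.*

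*Proof.* While the diameter exceeds $\frac12\operatorname{diam}K_0$, these points are pairwise at least $\frac\eta2\operatorname{diam}K_0$ apart. Compare volumes. $\square$

*Proof. (Of Proposition 1.1)* As in [9], we first reduce to convex cells. Let $K_n=\operatorname{conv}U_n(x)$. The open cell is the intersection of $A$ with a convex polyhedron, so it contains the interior of $x+(\delta/D)(K_n-x)$. Lemma 2.1 therefore applies with $\alpha=(\delta/D)^d$, or with $\alpha=1$ if $A$ is convex. Using the centroid of a sibling, we may take $\eta=\kappa\alpha^3/(2d+2)$ in Lemma 2.2.

It follows that the cells shrink to $x$. For the stated $n$, the cell $U=U_n(x)$ has diameter less than $\delta'$, or less than $\delta$ in the convex case. Thus $U$ is a polytope, and all its facets come from cuts of convex cells, except for at most one *old* facet.

Let $B(z,r)$ be a largest ball in $U$. By optimality and Carathéodory's theorem, at most $d+1$ facets touching the ball have inward signed distance functions $\ell_i$ satisfying

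$$\sum p_i\ell_i\equiv r,\qquad p_i\ge0,\quad\sum p_i=1.$$

The gradients are unit vectors, so the old facet has weight at most $1/2$. Group the other facets by the cut that made them, and number the groups $1,\dots,g$ in order of time. Let $\beta_s$ be the total weight of the groups after $s$. Then $\beta_0\ge1/2$ and $\beta_g=0$.

Let $f_s$ be the part of the sum coming from the old facet and groups $1,\dots,s$. Then $f_s(z)\le r$ and $|\nabla f_s|\le\beta_s$. Let $K$ be the cell divided by cut $s$, and evaluate $f_s$ at the centroid of the child containing $U$. All terms are nonnegative there, so Lemma 2.1 and (2) give

$$(\beta_{s-1}-\beta_s)\frac{\operatorname{diam}K}{L}\le r+\beta_s\operatorname{diam}K,\qquad L=\frac{2d+2}{\kappa}.$$

With $w=r/\operatorname{diam}U$, this yields $w+\beta_{s-1}\le(1+L)(w+\beta_s)$. Hence $w\ge\frac12(1+L)^{-d-1}$. By (2), $e(U)\le((d+1)/w)^2\le(Cd)^{2d}$. $\square$

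*Proof. (Of Proposition 1.2)* The volume of the nonconvex cells at level $n$ tends to zero, so it suffices to treat convex $A$. For a cell, let $T$ be the trace of its covariance, let $S$ be its surface area divided by its volume, and put $\Phi=(TS^2)^{1/3}$.

At fixed volume the ball minimizes both $T$ and $S$, so $\Phi^{3/2}\ge d/2$. The surface area is at least twice the area of any hyperplane section. Hence (3) gives $S\ge1/(2\sigma(\xi))$ for every $\xi$, and the eccentricity is at most $4\Phi^3$.

Use primes for a child chosen with probability proportional to its volume. By Lemma 2.1(b), the density bound, and $\sigma^2\ge T/d$,

$$\mathbb ET'\le\Big(1-\frac1{16d}\Big)T,\qquad \mathbb ES'\le S+\frac C\sigma\le S+C\sqrt{d/T}.$$

Hölder's inequality gives

$$\mathbb E\Phi'\le\Big(1-\frac1{16d}\Big)^{1/3}\big(\Phi^{3/2}+C\sqrt d\big)^{2/3}\le\Big(1-\frac1{48d}\Big)\Phi+C\sqrt{d/\Phi}.$$

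The last term is at most $Cd^{1/6}$. Therefore $\limsup_n\mathbb E\,\Phi(U_n(X))\le Cd^{7/6}$, and Markov's inequality finishes the proof. $\square$

## 3 Proof of proposition 1.3

From now on $d$ is large and constants are absolute. We identify a finite branch with the list of closed half-spaces that it keeps. The branch is *strict* if every cell that it cuts has only one admissible cut. Lemmas 3.1 and 3.2 hold for both PCA and 2-means.

**Lemma 3.1.** *Let absolutely continuous probability measures $\mu_\nu$, supported in a fixed ball, converge weakly to $\mu$. Suppose $\mu$ has a density on the whole space or on a nonzero coordinate subspace. Given a subdivision of each $\mu_\nu$, there is a subsequence along which every cut converges to the corresponding cut of a subdivision of $\mu$.*

*Proof.* Limits of top eigenvectors are top eigenvectors, and limits of optimal centers are optimal. The limiting hyperplane is $\mu$-null and has positive mass on both sides, so the children converge too. Iterate and diagonalize. $\square$

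For linearly independent unit vectors $u_i$, define the *margin* of the cone $\Gamma=\{p:\langle u_i,p\rangle\ge0\text{ for all }i\}$ by

$$\gamma(\Gamma)=\sup\{r/|p|:B(p,r)\subset\Gamma\}=\operatorname{dist}(0,\operatorname{conv}\{u_i\}).$$

By (2), a convex body $U\subset\mathbb R^d$ with $x\in U\subset x+\Gamma$ satisfies

$$e(U)\ge\big((d+1)\gamma(\Gamma)\big)^{-2}. \tag{4}$$

A list of half-spaces containing $x$ has a *$\gamma$-corner* at $x$ if those with $x$ on their boundary have independent normals and form a cone of margin less than $\gamma$. Every sufficiently close list then has a $\gamma$-corner near $x$.

Call a convex body $\Omega$ *increasing* if $\Omega=(\Omega+\mathbb R_+e_1)\cap\{x_1\le3\}$. The next lemma transfers a corner from such a body to a nonexceptional point of a domain.

**Lemma 3.2.** *Let $\Omega\subset\mathbb R^d$ be increasing. Let $H_0$ be $\mathbb R^d$, or a half-space whose inner normal has positive first coordinate. Suppose that, for some $n$, every subdivision of $\Omega\cap H_0$ has a branch $G_1,\dots,G_n$ such that:*

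- *$G_1$ misses $\Omega\cap\{x_1=3\}$;*
- *the list $H_0,G_1,\dots,G_n$ has a $\gamma$-corner in the interior of $\Omega\cap G_1$.*

*Then there is a connected domain for which every subdivision has a nonexceptional point at which the eccentricity is eventually at least $((d+1)\gamma)^{-2}$.*

*Proof.* Let $W$ be an open box with one side on $\{x_1=3\}$ that contains $\Omega\cap\{x_1<3\}$. Call a list *bad* if:

- it has a $\gamma$-corner at some point $x$;
- some initial segment of it intersects in a compact subset of $W$, and $x$ is on the boundary of at most one member of that segment.

Badness is an open condition. Suppose a domain containing $W$ has a bad branch. Its first interior cell is defined by part of the initial segment, so $x$ is nonexceptional, and (4) applies to all later cells through $x$. It thus suffices to force a bad branch.

Approximate $\Omega$ within $\overline W$ by finitely many half-spaces containing it, whose inner normals have positive first coordinate. Add $H_0$ if it is a half-space. We may assume that all the normals are distinct. List these half-spaces as $H_1,\dots,H_J$, with inner normals $(1,n_i)$ and $|n_1|\le\dots\le|n_J|$.

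For each $j$ there is a unit vector $w$ parallel to $\partial H_j$ that points strictly into $H_1,\dots,H_{j-1}$. For $j>1$, normalize $(|n_j|^2,-n_j)$.

By downward induction we construct sets $A_j$, each the union of $W$ and finitely many open balls, with the following property.

$(*_j)$ Every subdivision of $A_j\cap H_1\cap\dots\cap H_j$ has a branch of length $n+2(J-j)$ which, appended to $H_1,\dots,H_j$, gives a bad list.

By Lemma 3.1, $(*_J)$ holds for $A_J=W$ if the approximation is fine enough. The initial segment ends with the half-space near $G_1$. Its intersection is convex, meets $W$ and misses $\partial W$, so it lies in $W$. Lemma 3.1 also shows that $(*_j)$ survives a small movement of $H_j$.

Given $A_j$, put $U=A_j\cap H_1\cap\dots\cap H_{j-1}$. Place the origin on $\partial H_j$, and let $u$ be the unit inner normal of $H_j$. Fix $\eta>0$ so that $w\pm\eta u$ point strictly into the earlier half-spaces. Put $b_\pm=R(w\pm\eta u)$, where $R\to\infty$. We add two balls of volume $M$, one centered at $b_+$ and one near $b_-$. Both will lie in $H_1\cap\dots\cap H_{j-1}$.

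*PCA.* Fix $M>|U|/\eta^2$. Write $\ell=\langle u,\cdot\rangle$, and let $\pi$ be the projection onto $u^\perp$. Define the second center $b$ by

$$M\ell(b)+M\ell(b_+)+\int_U\ell=0,\qquad M\ell(b)\pi(b)+M\ell(b_+)\pi(b_+)+\int_U\ell\,\pi=0.$$

Then $b=b_-+O(1)$, the centroid of the union lies on $\partial H_j$, and $u$ is an eigenvector of its covariance. After multiplication by the total mass, the eigenvalue of $u$ is $(2M\eta^2+o(1))R^2$, and the others are at most $(|U|+o(1))R^2$. So the first cut is $\partial H_j$. The child in $H_j$, scaled by $1/R$, tends to two atoms. Its cut therefore separates $U\cap H_j$ from the ball.

*2-means.* Take $M=R^{3/2}$ and centers $b_\pm$. The optimal energy is $O(R^2)$, so the optimal centers are within $o(R)$ of $b_\pm$, and the balls lie in different clusters. The cluster centroids are then $b_\pm+O(R/M)$. Their bisector bounds a half-space $H'\to H_j$. For the child in $H'$, the centers $0$ and $b_+$ give energy $O(M^{1+2/d})=o(R^2)$, since $d\ge7$. Its optimal centers are thus within $o(R)$ of these two points, and its cut separates $U\cap H'$ from the ball.

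In both cases the second half-space contains $W$ in its interior, so inserting it in a bad list keeps the list bad. This proves $(*_{j-1})$ for large $R$. Finally, join the components of $A_0$ by thin tubes. By Lemma 3.1, this preserves $(*_0)$. $\square$

We build $\Omega$ one dimension at a time. A *weighted body* in $\mathbb R^j$ is an increasing body $\Omega$ with the measure $h^{d-j}dx$, where $h$ is continuous and concave on $\Omega$. In the interior we require $h$ to be positive and $C^2$, with negative definite Hessian and $\partial_1h>0$. Our starting example is

$$\Omega=[0,3],\qquad h(x)=x(8-x). \tag{5}$$

Each cell of a weighted body is, up to normalization, a marginal of a convex body in $\mathbb R^d$. By (2) and Lemmas 2.1 and 2.2, the cells along any branch shrink to a point, at a rate controlled by $d$ alone.

Two operations preserve the class of weighted bodies when $j<d$. A *perturbation* adds to the density a $C^2$-small function with compact support in the interior. For the other, put

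$$g(u)=1+d^{-1}-\sqrt{u^2+d^{-2}},\qquad |u|\le u_0=\sqrt{1+2/d}.$$

The *lift* with parameter $\varepsilon>0$ is

$$\Omega'=\{(y,t):y\in\Omega,\ |t|\le u_0\varepsilon h(y)\},\qquad h'(y,t)=h(y)\,g\Big(\frac t{\varepsilon h(y)}\Big).$$

It is a weighted body because $hg(t/(\varepsilon h))$ is jointly concave in $(h,t)$, has positive derivative in $h$, and has negative second derivative in $t$. We write $e_t$ for the new coordinate vector.

Under the lifted measure, $y$ has the old law and $t=\varepsilon h(y)Z$, where $Z$ is independent of $y$ and has even density proportional to $g^{d-j-1}$. Hence the lift of a cell $K$ has covariance

$$V(K)\oplus\big(\varepsilon^2\,\mathbb EZ^2\,\mathbb E_Kh^2\big). \tag{6}$$

Since $1-|u|\le g(u)\le\exp(1/d-|u|)$, we have $\mathbb EZ^2\le C/d^2$ for $j\le d/3$.

The construction will use ties. The next lemma removes them afterwards.

**Lemma 3.3.** *Take a finite PCA branch of a weighted body in $\mathbb R^j$, $j<d$, and enlarge some of its half-spaces by sufficiently small translations. The resulting list is a strict branch of a perturbation of the body.*

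*Proof.* Let the cells be $K_0\supset\dots\supset K_n$, with cut normals $u_1,\dots,u_n$. Choose a nonnegative smooth bump $\chi_i$ supported in the interior of $K_{i-1}\setminus K_i$. The moments of degree at most two of $\chi_ip$ can be prescribed freely by choosing the quadratic polynomial $p$.

For $i=n,\dots,1$, add a function $\chi_ip_i$ so that the new version of $K_{i-1}$ has:

- the old mass;
- the old centroid, projected onto the translated $i$th hyperplane;
- covariance $V(K_{i-1})+\eta u_iu_i^{T}$.

This addition does not affect later cells. All the $p_i$ tend to zero with $\eta>0$ and the translations, and each $u_i$ is now a simple top eigenvector. $\square$

Next we show that cutting towards the tip of a thin weighted wedge leads to a definite shape.

**Lemma 3.4.** *Let $j\ge1$, and let $\theta>0$ be smaller than an absolute constant. Let $P$ be a convex polygon in the wedge $\{0\le s\le\theta t\}$ that agrees with the wedge near $0$. Give $P$ the density $s^{j-1}w(t)$, with $w$ positive and continuous near $0$, and suppose this measure is a marginal of a convex body. Cut repeatedly by PCA, keeping the side containing $0$. When a cut passes through $0$, keep the side containing the edge $s=0$.*

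*Then only finitely many cuts pass through $0$, and the rescaled cells converge to a triangle*

$$\Delta=\{0\le s\le\theta't,\ \langle v',(s,t)\rangle\le1\},\qquad0<\theta'\le\theta.$$

*Here $v'$ is a unit vector, and it is the centroid of the base of $\Delta$ for the weight $s^{j-1}$.*

*Proof.* The cells shrink to $0$, so $w$ becomes constant on them up to a factor $1+o(1)$. Since $j$ is fixed, we may compute with $w=1$, at the cost of $o(1)$ errors in rescaled covariances.

Let $\bar s\le\theta\bar t$ be the maxima of $s$ and $t$ on a cell. The density of $s$ is proportional to $s^{j-1}l(s)$, where the chord length $l$ is concave. Thus $l(s)/(\bar s-s)$ is nondecreasing, and $s/\bar s$ stochastically dominates $\mathrm{Beta}(j,2)$. It follows that $\operatorname{Var}s\le6\bar s^2/j^2$. On the other hand, the measure is a marginal of a convex body in $\mathbb R^{j+1}$, so (2) gives $\operatorname{Var}t\ge c\bar t^2/j^2$.

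A top unit eigenvector $u$ satisfies $\operatorname{Var}s\ge u_s^2\sigma^2$. Hence all late cuts have $|u_s|\le C\theta$. They pass through a point of the wedge, the centroid, so they miss $0$. From then on the wedge at $0$ is fixed, say $\{0\le s\le\theta't\}$. A vector $v'$ with the centroid property exists by the intermediate value theorem, on rotating $v'$ from one edge to the other.

Write points as $\tau(v'+yv'^\perp)$. On the base of $\Delta$, the variable $y$ is a centered $\mathrm{Beta}(j,1)$ variable times a factor of size at most $\theta$. So $j|y|/\theta$ has uniformly exponential tails.

Write the late cut normals as multiples of $v'+\beta v'^\perp$, where $|\beta|\le C\theta$. Suppose that all cuts touching the cell, other than those through $0$, have $|\beta|\le\omega\le1$. After scaling, the cell is $\{\tau\le\rho(y)\}$, where $|1/\rho(y)-1|\le\omega|y|$. On the cell, the law of $y$ is the base law reweighted by $\rho^{j+1}$. Also $\tau=Y\rho(y)$, with $Y\sim\mathrm{Beta}(j+1,1)$ independent of $y$.

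The bound $|\rho^{j+1}-1|\le Cj\omega|y|\exp(Cj|y|)$ and the exponential tails give

$$|\mathbb Ey|\le C\omega\theta^2/j,\qquad\mathbb Ey^2\le C\theta^2/j^2.$$

Since $\operatorname{Var}Y$ is of order $j^{-2}$, we get $\operatorname{Var}\tau\ge c/j^2$, $\operatorname{Var}(\tau y)\le C\theta^2/j^2$, and

$$|\operatorname{Cov}(\tau,\tau y)|=\big|\operatorname{Var}Y\ \mathbb E[\rho^2y]+(\mathbb EY)^2\operatorname{Cov}(\rho,\rho y)\big|\le C\omega\theta^2/j^2.$$

By the eigenvector equation, the next cut has

$$|\beta|\le\frac{|\operatorname{Cov}(\tau,\tau y)|}{\operatorname{Var}\tau-\operatorname{Var}(\tau y)}+o(1)\le C\theta^2\omega+o(1).$$

Each cut that misses $0$ eventually stops touching the cell. Therefore $\limsup|\beta|\le C\theta^2\limsup|\beta|$. Hence $\beta\to0$, and the rescaled cells converge to $\Delta$. $\square$

*Proof. (Of Proposition 1.3)* A *spike* in $\mathbb R^j$ is a set

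$$S=\{s(v+q):0\le s\le1,\ q\in Q\},$$

where $|v|=1$ and $Q\subset v^\perp$ is a convex body with centroid $0$. For $j=1$ we take $Q=\{0\}$. Under the uniform measure, $s\sim\mathrm{Beta}(j,1)$ and $q$ are independent.

Fix a large constant $\Lambda$, and then a small constant $\theta_*$. Put $\theta_j=\Lambda j/d$ and $m=\lfloor\theta_*d/\Lambda\rfloor$.

We claim that for each $j\le m$ there are a spike $S\subset\mathbb R^j$ with $\|V(Q)\|\le(\Lambda/d)^2$ and a sequence of weighted bodies $(\Omega_\nu,h_\nu)$ with the following properties. Each body has a finite PCA branch, with last cell $K_\nu$, and a point $z_\nu\in K_\nu\cap\operatorname{int}\Omega_\nu$ such that:

(i) suitable dilates of $K_\nu-z_\nu$ converge to $S$ in the Hausdorff metric, and $\max_{K_\nu}h_\nu/\min_{K_\nu}h_\nu\to1$;

(ii) the first half-space has the form $\{x_1\le\lambda\}$ with $\lambda<3$;

(iii) $z_\nu$ is on the boundary of $j$ selected later half-spaces with independent normals. Their cone $\Gamma_\nu$ has margin at most $2^{1-j}$ and lies in $\{p:\langle v,p\rangle\ge|p|/2\}$.

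For $j=1$, use (5). Keep the left side of the first cut and the right side of the second. Let $z_\nu$ be the second cut point, and follow it for $\nu$ more steps.

Assume the claim for some $j<m$, and write $\theta=\theta_j$. We pass to subsequences freely.

*Step 1: arranging a tie.* The spike has variance at least $1/(12j^2)$ along $v$ and at most $\theta^2/j^2$ across it. So its only PCA cut is normal to $v$, and the child at the tip is $\frac j{j+1}S$.

Put $r(K)=\sigma(K)^2/\mathbb E_Kh_\nu^2$. By Lemma 3.1, following $z_\nu$ for $N$ more steps multiplies $r(K_\nu)$ by $(j/(j+1))^{2N}+o(1)$.

On the other hand, $K_\nu$ contains a ball of radius comparable to its diameter, on which $h_\nu\ge0$. By concavity, every ancestor $K$ of $K_\nu$ satisfies

$$\max_Kh_\nu\le C_S\,h_\nu(z_\nu)\frac{\operatorname{diam}K}{\operatorname{diam}K_\nu}.$$

With (2), this bounds $r(K)/r(K_\nu)$ below independently of $\nu$. So for a large fixed $N$, the minimum of $r$ over the extended branch is attained at one of its last $N+1$ cells. End the branch there and rename that cell $K_\nu$. Properties (i)–(iii) still hold.

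Now lift with $\varepsilon^2\mathbb EZ^2=r(K_\nu)$. By (6), the old cuts extend to PCA cuts parallel to $e_t$. The top eigenspace of the last cell contains $e_t$ and a unit vector $v_\nu\to v$. After rescaling, that cell converges to $S\times[-u_0a,u_0a]$ with density $g(t/a)^{d-j-1}$, where

$$a=\sigma(S)/(\mathbb EZ^2)^{1/2}\ge cd/j\ge2/\theta$$

by the choice of $\Lambda$.

*Step 2: an oblique cut.* Cut with inner normal $\theta e_t-v_\nu$. In the limit we keep $\{s\le\frac j{j+1}+\theta t\}$. Its boundary meets the line $s=0$ at a point with $|t|<a/2$, where the weight is positive. Move the origin to that point. The limiting cell is

$$\{(s(v+q),t):(s,t)\in P,\ q\in Q\}, \tag{7}$$

with $P$ and the law of $(s,t)$ as in Lemma 3.4.

Consider any descendant of the form (7) containing $0$. Since $q$ is centered and independent of $(s,t)$, the covariance splits into the $(s,t)$ block and $\mathbb Es^2\,V(Q)$. The cell is a marginal of a convex body in $\mathbb R^d$, so (2) gives $\mathbb Et^2\le4d^2\operatorname{Var}t$. Thus

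$$\mathbb Es^2\,\|V(Q)\|\le4\Lambda^2\theta^2\operatorname{Var}t<\operatorname{Var}t.$$

So every PCA cut of this cell is a PCA cut in the $(s,t)$ plane.

Continue the lifted subdivisions arbitrarily, pass to a limit by Lemma 3.1, and choose sides as in Lemma 3.4. The rescaled limiting cells converge to the set (7) with $P=\Delta$. This is a spike with axis $v'$. The covariance of its base is block diagonal, with blocks of norm at most $\theta^2/j^2=(\Lambda/d)^2$ and $4\theta^2\|V(Q)\|$, as required.

*Step 3: the new corner.* Stop after $N'$ new cuts, including all those whose limits pass through $0$. On the line $\{z_\nu\}\times\mathbb R$, each of the latter imposes a lower bound on $t$, and these bounds tend to $0$. Let $z'_\nu$ be the point given by the largest bound, and select a cut attaining it. For large $\nu$, the point $z'_\nu$ lies in all the other half-spaces and in the interior of the lifted body.

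The selected inner normal tends to a positive multiple of $\theta''e_t-v$, with $0<\theta''\le\theta$. It is therefore independent of the old normals. By (iii), every $(p,t)$ in the new cone satisfies

$$p\in\Gamma_\nu,\qquad |p|\le3\theta t.$$

A ball of radius $r$ about $(p,t)$ in the new cone projects into $\Gamma_\nu$, so $r\le3\theta\,\gamma(\Gamma_\nu)\,t$. Hence the margin is at least halved. The new cone is within angle $4\theta$ of $v'$, so (iii) holds. Letting $N'\to\infty$ slowly with $\nu$ gives (i), and (ii) is unchanged. This proves the claim.

Finally, take one body from the sequence for $j=m$. By Lemma 3.3 we can make its branch strict and move the unselected hyperplanes off $z_\nu$. Lift $d-m$ times, with parameters so small that by (6) the branch stays strict. We obtain the uniform measure on an increasing body $\Omega\subset\mathbb R^d$, and a strict branch with a $2^{2-m}$-corner at an interior point.

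By (4), the cells at that point eventually have eccentricity at least $4^{m-2}/(d+1)^2\ge\exp(cd)$. This is the convex example. Lemma 3.2 with $H_0=\mathbb R^d$ gives the other. $\square$

## 4 Proof of proposition 1.4

For 2-means we cannot use a tie to choose the direction of a cut. Instead we use the one facet of the first interior cell on which a nonexceptional point may lie, and tilt that facet in each new dimension. Two more lemmas are needed.

**Lemma 4.1.** *The unit normal $u$ of a 2-means cut of a log-concave probability measure satisfies $|\langle u,\xi\rangle|\le4\sigma(\xi)/\sigma$ for every unit vector $\xi$.*

*Proof.* Let the clusters have masses $p_1,p_2$. By Lemma 2.1(b), $p_1p_2|c_1-c_2|^2\ge\sigma^2/16$. Also $p_1p_2\langle c_1-c_2,\xi\rangle^2\le\sigma(\xi)^2$, and $u$ is parallel to $c_1-c_2$. $\square$

**Lemma 4.2.** *Consider a weighted body in $\mathbb R^j$, $j<d$, restricted to a half-space. Let $K$ be the last cell of a strict 2-means branch, and let $z$ be a point. There are arbitrarily small perturbations for which the same list is a strict branch, $K$ has only one 2-means cut, and this cut misses $z$.*

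*Proof.* We use perturbations $\varphi$ supported in a fixed compact convex set $M\subset\operatorname{int}K$, with $\int\varphi=0$ and $\int x\varphi=0$. In an ancestor of $K$, any hyperplane near the old cut leaves $M$ on one side, so its energy changes by the constant $\int|x|^2\varphi$. By strictness and Lemma 3.1, the ancestors keep their unique cuts when $\varphi$ is small.

The optimal cuts of $K$ form a compact set of hyperplanes. We can therefore choose $M$ so that its interior meets every optimal cut of $K$, for all small $\varphi$. The $C^2$ functions $\varphi$ as above form a separable Banach space. The optimal energy

$$\min_{c_1,c_2}\int_Kf_{c_1,c_2}\,(h^{d-j}+\varphi),\qquad f_{c_1,c_2}(x)=\min_i|x-c_i|^2,$$

is continuous and concave in $\varphi$ near $0$. By Mazur's theorem [7, 8], a continuous concave function on an open convex subset of a separable Banach space is Gâteaux differentiable on a dense set.

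At a point of differentiability, all optimal $f_{c_1,c_2}$ define the same linear functional. They therefore differ on $M$ by affine functions. But $f_{c_1,c_2}$ fails to be smooth exactly on the bisector of $c_1$ and $c_2$. So the cut is unique.

Next choose two small balls in $M$, on opposite sides of this cut. For $(p,q)\in\mathbb R\times\mathbb R^j$, add a function with mass and first moment $(p,q)$ in one ball and $(-p,-q)$ in the other. For small $(p,q)$, every optimal cut $H$ separates the balls.

The centers of $H$ lie on its normal line through the fixed centroid of $K$, at the same distance $s$ on either side of $H$. So $(H,s)$ determines the centers, then the two masses, and then $(p,q)$. This dependence is locally Lipschitz. The pairs $(H,s)$ with $z\in H$ form a manifold of dimension $j$, whose image in $\mathbb R^{j+1}$ is null.

Thus for almost every small $(p,q)$, no optimal cut contains $z$. This persists under small perturbations, and a second use of Mazur's theorem restores uniqueness. $\square$

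*Proof. (Of Proposition 1.4)* Put $\theta=c_0/m$ and $m=\lfloor c_1d^{1/3}\rfloor$, where first $c_0$ and then $c_1$ are chosen small. For each $j\le m$ we construct a weighted body $\Omega\subset\mathbb R^j$, a half-space $H_0$, a strict 2-means branch $G_1,\dots,G_n$ of $\Omega\cap H_0$, and a point $z$ such that:

(i) the inner normal $n_0$ of $H_0$ has positive first coordinate, $G_1$ misses $\Omega\cap\{x_1=3\}$, and $z\in\operatorname{int}(\Omega\cap G_1)$;

(ii) $z$ is on the boundary of $H_0$ and of $j-1$ selected $G_i$, and is interior to the others;

(iii) these $j$ half-spaces have independent normals, and their cone $\Gamma$ has angular diameter at most $4\theta$ and margin at most $(2\theta)^{j-1}$.

For $j=1$ use (5), $H_0=\{x\ge1\}$ and $z=1$. Let $G_1$ be the left side of the first cut, made unique by Lemma 4.2. Now suppose the construction is done for some $j<m$.

*Step 1: lifting.* Using Lemma 4.2, extend the branch towards $z$ by unique cuts that miss $z$. Stop when the cell lies in $\operatorname{int}\Omega$ and $h^d$ varies on it by a factor less than $2$.

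Let $b$ be the unit vector along the edge of $\Gamma$ that is not parallel to $\partial H_0$. Lift with a parameter $\varepsilon\to0$, and replace $H_0$ by

$$\{(y,t):\langle n_0,\,y-z-\theta tb\rangle\ge0\}.$$

From now on we make each cut unique by Lemma 4.2 before taking it. The perturbations are chosen so small that in total they change the density by a factor $1+o(1)$. By Lemma 3.1, the lifted body has a branch converging to the old one.

The $j$ distinguished hyperplanes now meet in a line $z'+\mathbb Rf$, where

$$z'\in\mathbb R^j\times\{0\},\qquad z'\to z,\qquad f=e_t+\theta b+o(1),\qquad f_t=1.$$

Their half-spaces intersect in $z'+\mathbb Rf+\Gamma'$, where $\Gamma'\subset\mathbb R^j$ tends to $\Gamma$. The other half-spaces contain a fixed ball about $z$.

Put $a=\varepsilon h(z)$ and $I=\{z'+tf:|t|\le a/2\}$. This segment lies in the cell and in the interior of the lifted body. Keep the side containing $I$ as long as the cuts miss $I$. Since the cells shrink, some cut meets $I$, and we stop there.

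*Step 2: the directions of the new cuts.* We show by induction that each new cut, including the last, has a unit normal $u$ with

$$|u_t|\le\theta/10,\qquad|\langle u,b\rangle|\ge0.9. \tag{8}$$

For small $\varepsilon$, (8) implies that $\langle u,f\rangle$ has the sign of $\langle u,b\rangle$, and that

$$0.7\,\theta\le|\langle u,f\rangle|\le1.2\,\theta. \tag{9}$$

Consider the current cell, which contains $I$ and lies in $\{|t|\le2a\}$. After division by $h(z)^{d-j-1}$, its density is at most $C\exp(-cd|t|/a)$, and is at least $c$ for $|t|\le a/d$. On each section at a height $|t|\le a/4$, the density varies by a bounded factor. This is because the logarithmic derivative of $hg(t/(\varepsilon h))$ with respect to $\log h$ lies in $[1,2]$ there.

Let $F(t)$ be the volume of the section at height $t$. By Brunn's theorem, $F^{1/j}$ is concave on its support, which contains $[-a/2,a/2]$. Hence

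$$(1-2|t|/a)_+^j\le F(t)/F(0)\le(1+2|t|/a)^j.$$

Since $j=o(d)$, these bounds give

$$\mathbb Et^2\le C(a/d)^2. \tag{10}$$

Let $\lambda(t)$ be the maximum of $\langle b,q\rangle$ over those $q\in\Gamma'$ for which $z'+tf+q$ is in the cell. It is concave and nonnegative on an interval containing $[-a/2,a/2]$. So $\lambda(t)\le5\lambda(0)$ on the cell, and $\lambda(t)\ge\lambda(0)/2$ for $|t|\le a/4$. The earlier new cuts miss $I$, so by (9) they are at distance at least $0.35\,\theta a$ from $z'$. Therefore

$$\lambda(0)\ge0.3\,\theta a. \tag{11}$$

A section with $|t|\le a/4$ contains $z'+tf$, so its width along $b$ is at least $\lambda(0)/2$. By (10), these sections carry at least half the mass. Applying (2) in $\mathbb R^j$ to each of them and averaging the conditional variances gives $\sigma\ge c\lambda(0)/m$.

For unit $\xi\perp b,e_t$, the angular bound on $\Gamma'$ and (11) give $\sigma(\xi)\le C\theta\lambda(0)+o(a)\le C'\theta\lambda(0)$. Lemma 4.1 now yields

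$$|\langle u,\xi\rangle|\le C\theta m\le\frac1{10},\qquad|u_t|\le\frac{Cm}{\theta d}\le\frac\theta{10},$$

by the choices of $c_0$ and $c_1$. This proves (8).

*Step 3: the new corner.* Select the last cut, and keep the side whose inner normal has $\langle u,b\rangle<0$. The new point $z$ is the intersection of this cut with $I$. Properties (i) and (ii) hold, and the normals are independent by (9). The new cone is

$$\{q+tf:\ q\in\Gamma',\ \langle u,q\rangle+t\langle u,f\rangle\ge0\}.$$

On $\Gamma'$ we have $\langle u,q\rangle\le-0.8|q|$. So on the new cone $t\le0$ and $|q|\le1.5\,\theta|t|$. The cone is thus within angle $2\theta$ of $-f$.

If it contains a ball of radius $r$ about $q+tf$, then $\Gamma'$ contains a ball of radius $r$ about $q$. Hence $r\le1.5\,\theta\,\gamma(\Gamma')|t|$. For small $\varepsilon$ the new margin is at most $2\theta\,\gamma(\Gamma)$. This proves (iii) and completes the induction.

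Finally, lift the body for $j=m$ a further $d-m$ times, extending $H_0$ parallel to the new coordinates. If the parameters are small, strictness and Lemma 3.1 show that every subdivision of $\Omega\cap H_0\subset\mathbb R^d$ has a branch close to the one constructed. Together with $H_0$, it has a $2(2\theta)^{m-1}$-corner at a point of $\mathbb R^m\times\{0\}$ near $z$. This point is interior to $\Omega\cap G_1$. Lemma 3.2 gives a nonexceptional point with eventual eccentricity at least

$$\frac{(m/2c_0)^{2m-2}}{4(d+1)^2}\ge\exp(cd^{1/3}\log d).\qquad\square$$

## 5 Conclusions and further work

At deep levels, iterated PCA and iterated 2-means produce cells of polynomial eccentricity on most of a domain. With Szlam's exceptional set, neither rule has a polynomial bound at every nonexceptional point. The following questions remain open.

1. Is $\log c_{PCA}(d)$ of order $d$, of order $d\log d$, or in between?
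2. Is $c_{km}(d)$ at least exponential? Is there a superpolynomial example for 2-means at an interior point of a convex domain?
3. Can $\limsup_ne(U_n(x))$ be superpolynomial on a set of positive measure, or on a set that no locally finite family of $(d-2)$-dimensional pieces covers?
4. What is the smallest exponent that can replace $7/2$ in Proposition 1.2?
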